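\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{The largest slowdown of metastable decay\\ in the bistable $k$-flip Ising game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $k$-flip Ising game, $N$ identical agents on a complete graph make noisy binary choices, and $k$ randomly chosen agents revise at each step. Kovalenko and Leonidov found numerically that the mean decay time $T_k$ of the metastable state can grow with $k$. We determine the largest power of $T_1$ that it can reach. The coupling is assumed positive, the game bistable, and both choices possible in every state. Otherwise the noise density is arbitrary but fixed. We prove that $T_k\le T_1^{C(k/N)+o(1)}$ as $N\to\infty$, uniformly in $k$, where $C$ is an explicit function that rises from $1$ to $e=2.718\ldots$ We then construct smooth log-concave noises whose exponent is arbitrarily close to $e$ when $k/N$ is close enough to $1$. The constant $e$ is therefore optimal. The function $C$ is also optimal to first order at small $k/N$; the best exponent at intermediate $k/N$ is not determined. At $k=N$ Gumbel noise gives the familiar exponent $2$, while Gaussian noise in a positive field gives a strictly larger one throughout the bistable region.
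\end{abstract}

\section*{Introduction}

Systems of interacting binary units are used to model magnets \cite{glauber}, neural networks \cite{little} and populations of agents who make noisy choices \cite{blume,bouchaud}. At strong coupling they have metastable states. In mean-field models the lifetime of such a state is exponential in the number $N$ of units, and it depends on how many units revise at the same moment.

Kovalenko and Leonidov \cite{KL} made this number a parameter $k$. They derived the transition matrix of the resulting $k$-flip Ising game for arbitrary noise, and evaluated the mean decay time $T_k$ numerically for Gumbel and Gaussian noise. For many parameter values $T_k$ first falls and then rises with $k$, and the two noises behave qualitatively alike. This raises the question of how far the rise can go when the noise is arbitrary.

Earlier comparisons of sequential and parallel revision point to a factor of two in the exponent. For Gumbel noise, that is, for the logit or heat-bath rule, the fully parallel dynamics is reversible \cite{peretto,auletta}. Its mean-field free energy at the equilibria is twice the sequential one \cite{AGS}. In population genetics, Alexandre et al.\ \cite{alexandre} studied a transition matrix of the same form under weak selection. In their diffusion approximation, replacing a fraction $\rho$ of the population at once multiplies the effective selection strength by $2/(2-\rho)\le2$. Lattice models at low temperature are reviewed in \cite{cirillo}. We know of no earlier bound on $\ln T_k/\ln T_1$ that is independent of the noise.

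We show that such a bound exists and that its best value is $e$ rather than $2$. Consider the bistable games on the complete graph, defined in paragraph 1.1, with the noise, the coupling and the field fixed as $N\to\infty$. Our main result is
\begin{equation}\label{main}
\sup_{\text{bistable games}}\ \limsup_{N\to\infty}\ \max_{1\le k\le N}\frac{\ln T_k}{\ln T_1}=e .
\end{equation}
The value $2$ is already exceeded by the Gaussian noise considered in \cite{KL}.

The reduction of decay times to costs of paths follows the pattern of Freidlin--Wentzell theory \cite{FW,kifer}. We prove the versions we need, because the upper bound must be uniform in $k$. The main step is an integral inequality for the cost of the optimal single-flip path sampled on a randomly shifted grid. The random shift is borrowed from randomised doubling in algorithm design \cite{GK,CKNY}, where it gives the optimal ratio $e$ for online bidding. Our extremal noise is designed so that its weak-noise limit imitates the hard bidding instance of Chrobak, Kenyon, Noga and Young \cite{CKNY}.

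Section 1 treats arbitrary noise. Paragraph 1.1 describes the game and states the upper bound, paragraph 1.2 assigns a cost to routes across the barrier, and paragraph 1.3 constructs a cheap route. Section 2 contains the lower bounds. After a general criterion in paragraph 2.1, we give the extremal noise in paragraph 2.2, compare Gumbel and Gaussian noise in paragraph 2.3, and consider intermediate $k/N$ in paragraph 2.4. Appendices A and B contain the two probabilistic estimates.

\section{A bound on the decay time for arbitrary noise}

\subsection{General description}

Each of $N$ agents holds a strategy $s_i=\pm1$, and $\varphi=N^+/N$ is the fraction playing $+1$. At each step a uniformly random set of $k=\rho N$ agents is chosen. Each of them independently plays $+1$ with probability
\begin{equation}\label{p}
p(\varphi)=\Prob\big[\varepsilon-\varepsilon'<2\big(H+J(2\varphi-1)\big)\big]
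\end{equation}
and plays $-1$ otherwise. Here $J>0$, and $\varepsilon,\varepsilon'$ are independent with a common density $f$. The function $p$ is continuous and nondecreasing.

In one step $N^+$ changes by $\zeta-\xi$. Here $\xi$ is the hypergeometric number of chosen agents who were playing $+1$, and $\zeta$ is an independent binomial variable with parameters $k$ and $p(\varphi)$. Hence, as in \cite{KL},
\begin{equation}\label{moments}
\langle\Delta\varphi\rangle=\rho\,(p-\varphi),\qquad
\sigma^2_{\Delta\varphi}=\frac{\rho}{N}\Big[p(1-p)+\frac{N-k}{N-1}\,\varphi(1-\varphi)\Big]\le\frac{\rho}{2N}.
\end{equation}

We call the game \emph{bistable} if
\begin{itemize}
\item $0<p(x)<1$ on $[0,1]$;
\item the equation $p(x)=x$ has exactly three solutions $a<b<c$, with $p(x)<x$ on $(a,b)$ and $p(x)>x$ on $(b,c)$.
\end{itemize}
The equilibria $a,b,c$ are denoted $\varphi^-,\varphi^0,\varphi^+$ in \cite{KL}. Let $i^*$ and $j^*$ be integers nearest to $aN$ and $cN$. The decay time $T_k$ is the mean first hitting time of $N^+=j^*$ from $N^+=i^*$. Throughout the paper the game is bistable, and $f,J,H$ are fixed as $N\to\infty$. Error terms may depend on them.

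We write
\[
I(x)=x\ln x+(1-x)\ln(1-x),\qquad g(x)=I'(x)=\ln\frac{x}{1-x},\qquad h(x)=g(p(x)).
\]
The binary relative entropy is
\begin{equation}\label{D}
D(u\|q)=I(u)-u\,g(q)-\ln(1-q)=\int_q^u (u-y)\,g'(y)\,dy ,
\end{equation}
and the single-flip barrier is
\[
\Gamma=\int_a^b\big(g(x)-h(x)\big)\,dx>0 .
\]

For $k=1$ the game is a birth-and-death chain. Its transition matrix $\Omega$ and stationary distribution $\pi$ satisfy
\[
\ln\frac{\pi_i}{\pi_{i+1}}=\ln\frac{\Omega_{i+1,i}}{\Omega_{i,i+1}}
=\ln\frac{(i+1)\big(1-p(\frac{i+1}{N})\big)}{(N-i)\,p(\frac iN)}=g(i/N)-h(i/N)+o(1),
\]
uniformly in $i^*\le i\le bN$. The mean passage time from $j$ to $j+1$ is $\sum_{i\le j}\pi_i/(\pi_j\Omega_{j,j+1})$. Taking $j=\lfloor bN\rfloor$ and keeping only the term $i=i^*$ gives the standard estimate
\begin{equation}\label{T1}
\ln T_1\ge N\Gamma-o(N).
\end{equation}

\begin{theorem}\label{upper}
Let
\[
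C(\rho)=\begin{cases}
\dfrac{\rho}{(1-\rho)\ln\frac1{1-\rho}}, & 0<\rho\le 1-1/e,\\[3mm]
e\rho, & 1-1/e\le\rho\le1 .
\end{cases}
\]
In every bistable game $\ln T_1=N\Gamma+o(N)$ and, uniformly in $1\le k\le N$,
\[
T_k\le T_1^{\,C(k/N)+o(1)}\le T_1^{\,e+o(1)} .
\]
\end{theorem}

The proof occupies the rest of this section. It uses only bistability and the continuity and monotonicity of $p$.

\subsection{Routes across the barrier}

For a given $\rho$, a \emph{route} is a sequence $x_0,\dots,x_n\in[a,b]$ such that
\begin{equation}\label{route}
x_t=(1-\rho)\,x_{t+1}+\rho\,u_t\quad\text{with } u_t\in[a,b],\qquad t=0,\dots,n-1 .
\end{equation}
Read backwards in time, this is the mean trajectory of a $k$-flip process in which the chosen agents play $+1$ with probability $u_t$. The \emph{cost} of the route is
\begin{equation}\label{cost}
S=\sum_{t=0}^{n-1}\Big[\rho\,D\big(u_t\|p(x_t)\big)+\int_{x_t}^{x_{t+1}}\big(g(x)-h(x_t)\big)\,dx\Big].
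\end{equation}
For $\rho=1$ we have $u_t=x_t$, and \eqref{D} gives $S=\sum_tD(x_{t+1}\|p(x_t))$.

\begin{lemma}\label{routes}
For every $\alpha>0$ there is $\eta\in(0,b-a)$ with the following property. For every $R>0$, all $N\ge N_0(\alpha,R)$ and all $k$, any route with $n\rho\le R$, $x_0\le a+\eta$ and $x_n\ge b-\eta$ satisfies
\[
\ln T_k\le N(S+\alpha).
\]
\end{lemma}

The proof is a change of measure and is given in Appendix A.

\subsection{A route with a random shift}

Let $X(\tau)$, $\tau\in\mathbb R$, be the time-reversed mean-field relaxation:
\begin{equation}\label{ode}
X'=X-P,\qquad P(\tau)=p(X(\tau)),\qquad X(-\infty)=a,\quad X(+\infty)=b .
\end{equation}
Explicitly, $X$ is the inverse of $x\mapsto\int_{(a+b)/2}^x dy/(y-p(y))$ on $(a,b)$. This integral diverges at $a$, since $y-p(y)\le y-a$. If it converges at $b$, we continue $X$ by the constant $b$. Then $X$ is continuously differentiable, $X$ and $P$ are nondecreasing, and $a\le P\le X\le b$.

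Take $\delta>0$ with $(1-\rho)e^\delta\le1$, and define $U$ by
\begin{equation}\label{U}
\rho\,U(\tau)=X(\tau)-(1-\rho)X(\tau+\delta).
\end{equation}
Since $(e^{-\tau}X)'=-e^{-\tau}P$ and $X$ is bounded, $X(\tau)=\int_0^\infty e^{-v}P(\tau+v)\,dv$. Therefore
\[
U(\tau)=\frac1\rho\int_0^\infty e^{-v}\big[1-(1-\rho)e^{\delta}\,\mathbf 1_{v>\delta}\big]P(\tau+v)\,dv .
\]
The weight multiplying $P(\tau+v)$ is a probability density. So $U$ is continuous and nondecreasing, $P\le U\le b$, and $U(-\infty)=a$.

The values of $X$ and $U$ on any grid of spacing $\delta$ thus form a route. The step that starts at the grid point $\tau$ costs
\[
\ell(\tau)=\rho\,D\big(U(\tau)\|P(\tau)\big)+\int_{X(\tau)}^{X(\tau+\delta)}\big(g(x)-g(P(\tau))\big)\,dx\ \ge0 .
\]

\begin{lemma}\label{key}
If $(1-\rho)e^\delta\le1$, then $\displaystyle\int_{-\infty}^{\infty}\ell(\tau)\,d\tau\le\rho e^{\delta}\,\Gamma$.
\end{lemma}

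\begin{proof}
We write both sides as integrals over levels $y\in(a,b)$ with the positive weight $g'(y)$, and compare them level by level. For such a $y$ let $\tau_y$ be the first time at which $P=y$, and put
\[
Z_y(\tau)=X(\tau_y+\tau)-y .
\]
The set of $x\in(a,b)$ with $p(x)<y<x$ is the interval $(y,X(\tau_y))$, whose length is $Z_y(0)>0$. Hence
\begin{equation}\label{levelsG}
\Gamma=\int_a^b dx\int_{p(x)}^x g'(y)\,dy=\int_a^b g'(y)\,Z_y(0)\,dy .
\end{equation}
Write $v_+=\max(v,0)$. By \eqref{D} and the inequalities $U\ge P$ and $X\ge P$,
\[
\ell(\tau)=\int_{P(\tau)}^b g'(y)\Big[\rho\,(U(\tau)-y)_++(X(\tau+\delta)-y)_+-(X(\tau)-y)_+\Big]dy .
\]
The bracket is nonnegative, and $P(\tau)<y$ exactly when $\tau<\tau_y$. Changing the order of integration gives
\begin{equation}\label{levelsL}
\int_{-\infty}^\infty\ell(\tau)\,d\tau=\int_a^b g'(y)\,K(y)\,dy,
\end{equation}
where
\[
K(y)=\int_{-\infty}^0\Big[\rho\,(U(\tau_y+\tau)-y)_++Z_y(\tau+\delta)_+-Z_y(\tau)_+\Big]d\tau .
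\]

Fix $y$ and write $Z=Z_y$. By \eqref{ode},
\[
\big(e^{-\tau}Z(\tau)\big)'=e^{-\tau}\big(y-P(\tau_y+\tau)\big).
\]
This is nonnegative for $\tau<0$ and nonpositive for $\tau>0$, because $P$ is nondecreasing. Consequently
\begin{equation}\label{envelope}
Z(\tau)\le Z(0)\,e^{\tau}\qquad\text{for all }\tau\in\mathbb R .
\end{equation}

The function $Z_+$ vanishes near $-\infty$ and equals $Z$ on $[0,\infty)$. So the last two terms of $K(y)$ contribute $\int_0^\delta Z$. The function $U(\tau_y+\tau)-y$ is nondecreasing, negative near $-\infty$ and nonnegative at $\tau=0$. Let $r\le0$ be its first zero. By \eqref{U}, the first term of $K(y)$ contributes $\int_r^0Z-(1-\rho)\int_{r+\delta}^\delta Z$. Adding the contributions, we obtain
\[
K(y)=\int_r^{r+\delta}Z(\tau)\,d\tau+\rho\int_{r+\delta}^{\delta}Z(\tau)\,d\tau .
\]
Both coefficients are now positive, so \eqref{envelope} applies:
\[
K(y)\le Z(0)\Big[\rho e^\delta-e^r\big(1-(1-\rho)e^\delta\big)\Big]\le\rho e^\delta Z(0).
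\]
Comparison of \eqref{levelsG} and \eqref{levelsL} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $\delta=\min\big(1,\ln\frac1{1-\rho}\big)$, with $\delta=1$ for $\rho=1$. Then $\rho\le\delta\le1$ and $\rho e^\delta/\delta=C(\rho)\le e$. By Lemma \ref{key},
\[
\frac1\delta\int_0^\delta\sum_{t\in\mathbb Z}\ell(\theta+t\delta)\,d\theta=\frac1\delta\int_{-\infty}^\infty\ell(\tau)\,d\tau\le C(\rho)\,\Gamma .
\]
So there is a shift $\theta$ for which the sum is at most $C(\rho)\Gamma$.

Fix $\alpha>0$ and take $\eta$ from Lemma \ref{routes}. Choose $R_0>0$, independent of $k$ and $N$, with $X(-R_0)\le a+\eta$ and $X(R_0)\ge b-\eta$. The points of $\theta+\delta\mathbb Z$ in $[-R_0-1,R_0+1]$ give a route with the required endpoints and with $n\rho\le n\delta\le2R_0+2$. Its cost is at most $C(\rho)\Gamma$, since $\ell\ge0$. Thus
\[
\ln T_k\le N\big(C(k/N)\,\Gamma+\alpha\big)
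\]
for all large $N$ and all $k$. Since $C(1/N)\to1$, the case $k=1$ and \eqref{T1} give $\ln T_1=N\Gamma+o(N)$, and the theorem follows.
\end{proof}

\section{Slow decay for particular noises}

\subsection{General setting}

All lower bounds in this section come from the following criterion, proved in Appendix B.

\begin{lemma}\label{lower}
Fix $\rho_0>0$, points $a<a'<b'<b$, a number $B$ and a function $L(x,x')$. Suppose that $\sum_tL(x_t,x_{t+1})\ge B$ for every partition $a'=x_0<\dots<x_n=b'$. Suppose also that $k\ge\rho_0N$ and
\begin{equation}\label{tail}
\Prob\big[\varphi(t+1)\ge x'\mid\varphi(t)=\varphi\big]\le e^{-NL(x,x')}
\end{equation}
whenever $a'\le x<x'\le b'$ and $\varphi\le x$. Then $\ln T_k\ge NB-O(\ln N)$, with a constant independent of $k$.
\end{lemma}

We also need the shape of $p$ for log-concave $f$. In that case $\varepsilon-\varepsilon'$ has an even log-concave density. So the function \eqref{p}, taken on the whole real line, is convex to the left of
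\[
x_*=\frac{J-H}{2J}
\]
and concave to the right of it. If $H>0$, then $p(x_*)=1/2>x_*$, and so $p(x)-x$ has exactly one zero in $[x_*,\infty)$. A bistable game with such a noise and $H>0$ therefore has
\begin{equation}\label{left}
b<x_*<1/2 .
\end{equation}

\subsection{A noise with exponent close to $e$}

In a single-flip escape each agent needs to act against its interest only once. Under parallel revision all agents who have switched must do so again at every step. The resulting loss approaches the bound of Theorem \ref{upper} when the cost of one such choice is inversely proportional to the number of agents who have switched. The standard bump function produces this behaviour.

\begin{theorem}\label{example}
Let
\[
f(\varepsilon)\propto\exp\Big(-\frac{\beta}{1-\varepsilon^2}\Big)\mathbf 1_{|\varepsilon|<1},\qquad
J=\frac{2}{2+3\kappa},\qquad H=\frac{\kappa}{2+3\kappa}.
\]
For every $\alpha>0$ there are $\kappa\in(0,1)$ and $\beta>0$ such that this game is bistable and
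\[
T_k\ge T_1^{\,e-\alpha}
\]
for all sufficiently large $N$ and all $k\ge(1-\kappa)N$.
\end{theorem}

\begin{proof}
Fix $0<\nu<1/4$ and $0<\kappa<\nu^2$. The density $f$ is smooth, even and log-concave. By symmetry,
\[
p(x)=\Prob[\varepsilon+\varepsilon'>2z(x)],\qquad z(x)=J-H-2Jx=1-2J(x+\kappa).
\]
Since $J+H<1$, we have $|z|<1$ and hence $0<p<1$ on $[0,1]$. The zero of $z$ is $x_*=\frac12-\frac\kappa4$.

The function $1/(1-\varepsilon^2)$ is even and convex on $(-1,1)$. For $z\ge0$, the maximum of $f(\varepsilon)f(\varepsilon')$ subject to $\varepsilon+\varepsilon'\ge2z$ is therefore attained at $\varepsilon=\varepsilon'=z$. Laplace's method gives, as $\beta\to\infty$,
\begin{equation}\label{laplace}
-\frac1\beta\ln p(x)\to w(x)=\frac{2}{1-z^2}-2=\frac{2z^2}{1+z}\cdot\frac1{2J(x+\kappa)},\qquad 0\le x\le x_* .
\end{equation}
The convergence is uniform, because the functions are monotone and the limit is continuous. Note that $z^2\le 2z^2/(1+z)\le1$ for $0\le z\le1$.

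\emph{Bistability.} By \eqref{laplace}, $p(x)\to0$ for $x<x_*$. On $[0,x_*]$ the function $p(x)-x$ is convex and positive at both ends, and for large $\beta$ it is negative somewhere. So it has exactly two zeros $a<b$ there, and it changes sign at each. By paragraph 2.1 it has exactly one more zero $c$, and $c<1$ because $p(1)<1$. The game is thus bistable. Moreover $a\to0$ and $b\to x_*$ as $\beta\to\infty$.

\emph{The single-flip barrier.} The function $g$ is integrable, and $|h-\ln p|\le\ln2$ on $[0,x_*]$. Hence
\[
\frac\Gamma\beta\to\int_0^{x_*}w(x)\,dx\le\frac1{2J}\ln\frac{x_*+\kappa}{\kappa}.
\]
As $x_*+\kappa<1$, for large $\beta$ we have
\begin{equation}\label{Gsmall}
\Gamma\le\frac{\beta}{2J}\ln\frac1\kappa .
\end{equation}

\emph{The nearly parallel barrier.} Define $a',b'$ by $a'+\kappa=\kappa/\nu$ and $b'+\kappa=\nu$. Then $0<a'<b'<x_*$, so $a<a'<b'<b$ for large $\beta$. Let $k\ge(1-\kappa)N$, $a'\le x<x'\le b'$ and $\varphi(t)\le x$. At most $\kappa N$ agents are not chosen. For $\varphi(t+1)\ge x'$, at least $(x'-\kappa)N$ of the chosen agents must therefore play $+1$. By a union bound over the set of these agents, this has probability at most
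\[
2^N p(x)^{(x'-\kappa)N}.
\]
Here $x'-\kappa\ge(1-2\nu)(x'+\kappa)$ and $z(x)\ge1-2J\nu>1-2\nu$. By \eqref{laplace}, for large $\beta$ and all such $x,x'$,
\begin{align*}
(x'-\kappa)\ln\frac1{p(x)}-\ln2&\ge\frac{\beta(1-2\nu)^3}{2J}\cdot\frac{x'+\kappa}{x+\kappa}-\ln 2\\
&\ge\frac{\beta(1-2\nu)^4}{2J}\cdot\frac{x'+\kappa}{x+\kappa}.
\end{align*}
Take the last expression as $L(x,x')$. The inequality $r\ge e\ln r$ bounds the sum of $L$ over any partition from below by a telescoping sum. So Lemma \ref{lower} applies with
\[
B=\frac{e\beta(1-2\nu)^4}{2J}\ln\frac{\nu^2}{\kappa}.
\]
By \eqref{Gsmall},
\[
\frac B\Gamma\ge e\,(1-2\nu)^4\Big(1-\frac{2\ln(1/\nu)}{\ln(1/\kappa)}\Big).
\]
This exceeds $e-\alpha$ if we first choose $\nu$ small, then $\kappa$ small, and then $\beta$ large. Since $\ln T_1=N\Gamma+o(N)$, the theorem follows.
\end{proof}

Theorems \ref{upper} and \ref{example} together prove \eqref{main}.

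\subsection{Gumbel and Gaussian noise}

For Gumbel noise the log-odds $h(x)=2\beta(H+J(2x-1))$ is affine. The next theorem shows that the exponent $2$, which is to be expected in this case from \cite{peretto,AGS}, separates convex log-odds from concave ones.

\begin{theorem}\label{two}
Consider a bistable game with $k=N$.
\begin{itemize}
\item[(i)] If $h$ is convex on $[a,b]$, then $\limsup_{N\to\infty}\ln T_N/\ln T_1\le2$.
\item[(ii)] If $h$ is concave on $[a,b]$, then $\liminf_{N\to\infty}\ln T_N/\ln T_1\ge2$. The inequality is strict if $h$ is strictly concave.
\item[(iii)] For Gumbel noise the ratio tends to $2$. For Gaussian noise and $H>0$ its lower limit is strictly larger than $2$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $W(x)=D(x\|p(x))$, so that $W\ge0$ and $W(a)=W(b)=0$. For $x\le x'$ let
\[
E(x,x')=2\int_x^{x'}h(y)\,dy-(x'-x)\big(h(x)+h(x')\big).
\]
Then $E\le0$ for convex $h$ and $E\ge0$ for concave $h$. By \eqref{D}, $D(x'\|q)-D(x\|q)=\int_x^{x'}g-(x'-x)g(q)$. Adding this identity for $q=p(x)$ and $q=p(x')$ gives
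\begin{equation}\label{identity}
D(x'\|p(x))=2\int_x^{x'}(g-h)+E(x,x')+D(x\|p(x'))+W(x)-W(x').
\end{equation}

(i) Fix $\alpha>0$ and take $\eta$ from Lemma \ref{routes}. Let $x_n=b-\eta$ and $x_t=p(x_{t+1})$. Iterates of $p$ starting in $(a,b)$ decrease to $a$. So for a large fixed $n$ we have $x_0\le a+\eta$ and $W(x_0)\le\alpha$. Along this route $D(x_t\|p(x_{t+1}))=0$, and \eqref{identity} gives $S\le2\Gamma+\alpha$. Lemma \ref{routes} proves the claim.

(ii) For $k=N$ the new value of $N^+$ is binomial. Since $p(\varphi)\le p(x)<x'$, Chernoff's bound gives \eqref{tail} with $L(x,x')=D(x'\|p(x))$. Let $x_c=(a+b)/2$ and
\[
\mu=\min_{a\le x\le x_c\le x'\le b}\big[E(x,x')+D(x\|p(x'))\big]\ge0 .
\]
If $h$ is strictly concave, then $\mu>0$. Indeed, the bracket is continuous, $E>0$ for $x<x'$, and at $x=x'=x_c$ the bracket equals $W(x_c)>0$.

When $a'<x_c<b'$, some step of every partition has $x_t\le x_c\le x_{t+1}$. By \eqref{identity}, Lemma \ref{lower} applies with
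\[
B=2\int_{a'}^{b'}(g-h)+\mu+W(a')-W(b').
\]
This tends to $2\Gamma+\mu$ as $a'\to a$ and $b'\to b$.

(iii) For Gumbel noise both (i) and (ii) apply. For Gaussian noise $p(x)=\Phi(v)$, where $\Phi$ is the standard normal distribution function and $v$ is a positive multiple of $x-x_*$. By \eqref{left}, $v<0$ on $[a,b]$. We use Owen's formula \cite{owen}
\[
\Phi(v)\Phi(-v)=\frac1\pi\int_0^1\frac{e^{-v^2(1+t^2)/2}}{1+t^2}\,dt .
\]
(Both sides equal $1/4$ at $v=0$ and have derivative $\Phi'(v)(1-2\Phi(v))$.) It gives
\[
\frac{d}{dv}\,g(\Phi(v))=\frac{\Phi'(v)}{\Phi(v)\Phi(-v)}=\sqrt{\frac\pi2}\,\Big[\int_0^1\frac{e^{-v^2t^2/2}}{1+t^2}\,dt\Big]^{-1},
\]
which is strictly decreasing for $v<0$. So $h$ is strictly concave on $[a,b]$, and (ii) applies.
\end{proof}

\subsection{Partially parallel dynamics}

For fixed $\rho\in(0,1]$ the best possible exponent is
\[
C^*(\rho)=\sup_{\text{bistable games}}\ \limsup_{N\to\infty}\frac{\ln T_{\lceil\rho N\rceil}}{\ln T_1}.
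\]
Near the end of the hysteresis region, the factor $2/(2-\rho)$ of the diffusion approximation \cite{alexandre} can be turned into a rigorous lower bound.

\begin{theorem}\label{partial}
For $0<\rho\le1$,
\[
\frac2{2-\rho}\le C^*(\rho)\le C(\rho).
\]
In particular $C^*(\rho)=1+\rho/2+O(\rho^2)$ as $\rho\to0$. Moreover $\lim_{\rho\to1}C^*(\rho)=C^*(1)=e$.
\end{theorem}

\begin{proof}
Both displayed bounds are $1+\rho/2+O(\rho^2)$. In view of Theorems \ref{upper} and \ref{example}, only the lower one remains to be proved.

Take Gumbel noise with $\beta J>1$. The game is bistable for $0<H<H^*$, where $H^*$ is the end of the hysteresis region \cite{KL}. As $H\uparrow H^*$, the points $a$ and $b$ merge at $\frac12\big(1-\sqrt{1-1/(\beta J)}\big)$, where the graph of $p$ becomes tangent to the diagonal. Put $F(x)=x-p(x)$. Then $b-a\to0$ and $\max_{[a,b]}|F'|\to0$.

Let $k=\lceil\rho N\rceil$, $a<x<x'<b$ and $\varphi(t)\le x$. By \eqref{moments}, the conditional mean of $\varphi(t+1)$ is at most $x-\frac kNF(x)$. Since $\varphi(t)$ and $p(\varphi(t))$ are at most $b<1/2$, we also have
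\[
N\sigma^2_{\Delta\varphi}\le\rho(2-\rho)\,b(1-b)+o(1).
\]
A hypergeometric variable with sample size $k$ is distributed as a sum of at most $k$ independent Bernoulli variables \cite{VM}. Bernstein's inequality therefore bounds the left side of \eqref{tail} by
\[
\exp\Big(-\frac{Ny^2}{2N\sigma^2_{\Delta\varphi}+2y/3}\Big),\qquad y=x'-x+\frac kNF(x)\le b-a .
\]
Fix $\alpha\in(0,1)$. For $H$ close to $H^*$ and large $N$, it follows that \eqref{tail} holds with
\[
L(x,x')=(1-\alpha)\,\frac{\big(x'-x+\rho F(x)\big)^2}{2\rho(2-\rho)\,b(1-b)} .
\]
We may also assume $|F'|\le\alpha/2$ on $[a,b]$. With $v=x'-x$ we then have $\int_x^{x'}F\le vF(x)+\alpha v^2/4$, and so
\[
\big(v+\rho F(x)\big)^2\ge4(1-\alpha)\rho\,vF(x)+\alpha v^2\ge4(1-\alpha)\rho\int_x^{x'}F .
\]
Lemma \ref{lower} thus applies with
\[
B=\frac{2(1-\alpha)^2}{(2-\rho)\,b(1-b)}\int_{a'}^{b'}F .
\]
On the other hand, $g'\le\frac1{a(1-a)}$ on $[a,b]$, so $\Gamma\le\frac1{a(1-a)}\int_a^bF$. Letting $a'\to a$ and $b'\to b$, we find
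\[
C^*(\rho)\ge(1-\alpha)^2\,\frac{a(1-a)}{b(1-b)}\cdot\frac2{2-\rho}.
\]
Now let $H\uparrow H^*$ and then $\alpha\to0$.
\end{proof}

\section*{Conclusion}

We have found how strongly simultaneous revision can stabilise the metastable state of a bistable Ising game with identical agents on a complete graph. For a fixed game and $N\to\infty$, the results are these:
\begin{itemize}
\item for arbitrary noise, $T_k\le T_1^{C(k/N)+o(1)}$ uniformly in $k$, with $C\le e$ (Theorem \ref{upper});
\item the constant $e$ cannot be lowered, even for smooth, even, log-concave noise (Theorem \ref{example});
\item at $k=N$, Gaussian noise with $H>0$ gives a strictly larger exponent than the value $2$ of Gumbel noise (Theorem \ref{two});
\item the function $C$ is optimal to first order at small $k/N$ (Theorem \ref{partial}).
\end{itemize}

The exact value of $C^*(\rho)$ for $0<\rho<1$ remains open. At $\rho=1/2$, for example, our bounds place it between $4/3$ and $1/\ln2\approx1.443$. The proof of Lemma \ref{key} uses a single barrier and a single collective variable, so games with more equilibria or with non-identical agents are not covered.

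\appendix

\section{Derivation of the upper estimate in Lemma \ref{routes}}

We take $\eta$ so small that the closed $2\eta$-neighbourhoods of $a,b,c$ are disjoint and lie in $(0,1)$. It will be reduced further in Step 2, depending on $\alpha$ but not on $R$. All estimates hold for large $N$, uniformly in $k$ and in the route.

\medskip\noindent\emph{Step 1: relaxation.} We claim that, with probability at least $1/2$ and within $O(N)$ steps, the chain enters $[a-\eta,a+\eta]$ from any $\varphi\le b-\eta$, and enters $[c-\eta,c+\eta]$ from any $\varphi\ge b+\eta$.

Let $m>0$ be the minimum of $|p(x)-x|$ over the points of $[0,1]$ at distance at least $\eta/2$ from $\{a,b,c\}$. Put $n_1=\lceil2/(m\rho)\rceil=O(N)$. By \eqref{moments},
\begin{equation}\label{mart}
M_t=\varphi(t)-\varphi(0)-\rho\sum_{t'<t}\big(p(\varphi(t'))-\varphi(t')\big)
\end{equation}
is a martingale with $\langle M_{n_1}^2\rangle\le n_1\rho/(2N)=O(1/N)$. By Kolmogorov's inequality, with probability at least $1/2$ we have $|M_t|\le\eta/4$ for all $t\le n_1$.

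Assume this event, and let $b+\eta\le\varphi(0)<c-\eta$. Until the chain reaches $[c-\eta,1]$, induction gives $\varphi(t)\ge\varphi(0)+t\rho m-\eta/4$. So it reaches that set by time $n_1$. At the step where it first does so, monotonicity of $p$ gives
\[
\varphi(t+1)\le(1-\rho)\varphi(t)+\rho\,p(\varphi(t))+\eta/2\le c+\eta/2 .
\]
The same argument, with the direction reversed where needed, applies to the starting intervals $[0,a-\eta)$, $(a+\eta,b-\eta]$ and $(c+\eta,1]$.

\medskip\noindent\emph{Step 2: motion near an equilibrium.} Let $i/N$ and $j/N$ lie within $2\eta$ of the same equilibrium $z\in\{a,b,c\}$. We claim that, for small $\eta$, the chain goes from $i$ to $j$ within $N$ steps with probability at least $e^{-\alpha N/4}$.

Suppose first that $k\le\sqrt\eta\,N$. Any increment of $N^+$ of size at most $k$ can be produced by drawing all $k$ agents from those with one given strategy and prescribing their choices. For small $\eta$, at states within $2\eta$ of $z$, this has probability at least $q^k$, where
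\[
q=\tfrac12\min(a,1-c)\,\min\big(p(0),1-p(1)\big).
\]
We need $\lceil|j-i|/k\rceil\le4\eta N/k+1$ such steps. Their probability is at least $q^{(4\eta+\sqrt\eta)N}$, which is enough for small $\eta$.

If $k>\sqrt\eta\,N$, one step suffices. By Chebyshev's inequality, $|\xi-ki/N|\le\sqrt k$ with probability at least $3/4$. Given such a $\xi$, we need $\zeta=ky$, where $y=(j-i+\xi)/k$ satisfies
\[
|y-z|\le4\sqrt\eta+2\eta+k^{-1/2}.
\]
The binomial probability of this value is at least $(k+1)^{-1}e^{-kD(y\|p(i/N))}$. Since $p(z)=z\in(0,1)$, the relative entropy here is at most $\alpha/8$ for small $\eta$ and large $N$. This proves the claim.

\medskip\noindent\emph{Step 3: the climb.} A history consists of configurations $\mathbf s(0),\dots,\mathbf s(n)$ and $k$-element sets of agents $A_0,\dots,A_{n-1}$, with $\mathbf s(t)$ and $\mathbf s(t+1)$ equal outside $A_t$. We compare two laws on histories.

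Under $\mathbb P$, the initial strategies are independent and equal $+1$ with probability $x_0$, and the game is then played. Under $\mathbb Q$, the final strategies are independent and equal $+1$ with probability $x_n$, and the history is generated backwards. Given the later part of the history, $A_t$ is uniform, and its members independently take $s_i(t)=+1$ with probability $u_t$. Writing $\chi_q(+1)=q$ and $\chi_q(-1)=1-q$, we have
\begin{equation}\label{ratio}
\frac{d\mathbb Q}{d\mathbb P}=\prod_{i=1}^N\frac{\chi_{x_n}(s_i(n))}{\chi_{x_0}(s_i(0))}\ \prod_{t=0}^{n-1}\prod_{i\in A_t}\frac{\chi_{u_t}(s_i(t))}{\chi_{p(\varphi(t))}(s_i(t+1))}.
\end{equation}

A backward step under $\mathbb Q$ obeys \eqref{moments} with $p$ replaced by $u_t$. By \eqref{route}, the mean of $\varphi(t)$ under $\mathbb Q$ is therefore $x_t$. Its variance $V_t$ satisfies $V_n\le1/(4N)$ and $V_t\le(1-\rho)^2V_{t+1}+\rho/(2N)$, so $V_t\le1/(2N)$ for all $t$.

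The functions $\ln p$ and $\ln(1-p)$ are bounded and uniformly continuous, and $nk\le RN$. Replacing $p(\varphi(t))$ by $p(x_t)$ thus changes the $\mathbb Q$-mean of the logarithm of \eqref{ratio} by $o(N)$. Under $\mathbb Q$ the set $A_t$ is independent of $\mathbf s(t+1)$, so on average $kx_{t+1}$ of its members have $s_i(t+1)=+1$. Hence the relative entropy $\mathcal K=\langle\ln(d\mathbb Q/d\mathbb P)\rangle_{\mathbb Q}$ satisfies
\[
\frac{\mathcal K}{N}=I(x_n)-I(x_0)+\rho\sum_{t=0}^{n-1}\Big[I(u_t)-x_{t+1}h(x_t)-\ln\big(1-p(x_t)\big)\Big]+o(1).
\]
The right side is bounded in terms of $R$ and $p$. By \eqref{D} and the relation $\rho(x_{t+1}-u_t)=x_{t+1}-x_t$, it equals $S+o(1)$, with $S$ as in \eqref{cost}.

Let $G$ be the event that $|\varphi(0)-a|\le2\eta$ and $|\varphi(n)-b|\le2\eta$. By Chebyshev's inequality, $\mathbb Q(G)\to1$. The standard entropy inequality
\[
\mathcal K\ge\mathbb Q(G)\ln\frac1{\mathbb P(G)}-\ln2
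\]
gives $\mathbb P(G)\ge e^{-NS-o(N)}$. So there is a state $i_0$, with $|i_0/N-a|\le2\eta$, from which $|\varphi(n)-b|\le2\eta$ has probability at least $e^{-NS-o(N)}$. Note that $n\le RN$.

\medskip\noindent\emph{Step 4: the full transition.} From any state with $\varphi\le b-\eta$, the chain can do the following in turn:
\begin{itemize}
\item relax to the neighbourhood of $a$ and move to $i_0$ (Steps 1 and 2);
\item climb to the neighbourhood of $b$ and move to a state in $[b+\eta,b+2\eta]$ (Steps 3 and 2);
\item relax to the neighbourhood of $c$ and move to $j^*$ (Steps 1 and 2).
\end{itemize}
From any other state a final part of this sequence is enough. By the strong Markov property, from every state the chain hits $j^*$ within $O(N)$ steps with probability at least $e^{-N(S+3\alpha/4)-o(N)}$. Repeating the attempt until it succeeds gives $T_k\le e^{N(S+\alpha)}$ for large $N$. \qed

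\section{Derivation of the lower estimate in Lemma \ref{lower}}

Start the chain at any $\varphi(0)\le a'$. Call a trajectory \emph{successful} if it reaches $[b',1]$ before visiting $[0,a']$ at a positive time, and stop it when it does so. We bound the probability of success.

Along a successful trajectory, consider the running maximum of $\varphi$, clipped to $[a',b']$. Its distinct values form a partition of $[a',b']$. A step at which it rises from $x$ to $x'$ starts at or below $x$ and ends at or above $x'$. By \eqref{tail}, this step has probability at most $e^{-NL(x,x')}$. So each successful trajectory has probability at most $e^{-NB}$. For fixed $n$, those with at most $n+1$ steps have total probability at most $(n+1)(N+1)^{n+1}e^{-NB}$.

A longer successful trajectory has $\varphi(1),\dots,\varphi(n+1)\in(a',b')$. Let $m=\min_{[a',b']}(x-p(x))>0$, and take $n\ge2/(m\rho_0)$. On such a trajectory the martingale \eqref{mart} satisfies
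\[
N(M_{n+1}-M_1)\ge N(n\rho m-1)\ge nkm/2 .
\]
Given the past, each of $\xi$ and $\zeta$ is distributed as a sum of at most $k$ independent Bernoulli variables \cite{VM}. By Hoeffding's lemma, the conditional mean of $e^{\lambda N(M_{t+1}-M_t)}$ is at most $e^{\lambda^2k/4}$. Markov's inequality with $\lambda=m$ then bounds the probability of the displayed event by $e^{-nkm^2/4}$. This is at most $e^{-NB}$ once $n\ge4B/(m^2\rho_0)$.

Fix such an $n$. The probability of success is then at most
\[
q_N=\big[(n+1)(N+1)^{n+1}+1\big]e^{-NB}.
\]
For large $N$ we have $i^*/N\le a'$ and $j^*/N\ge b'$. If the chain started at $i^*$ hits $j^*$ by time $t$, a successful trajectory must begin at one of the times $0,\dots,t-1$. This has probability at most $tq_N$. Taking $t=\lfloor1/(2q_N)\rfloor$ gives $T_k\ge1/(4q_N)$, so $\ln T_k\ge NB-O(\ln N)$. \qed

\end{document}
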